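\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{known}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\nrm}[1]{\Vert #1\Vert_1}

\title{On Instance-Optimal Estimation of Discrete Distributions\\ in Total Variation: the Threshold at Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

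\begin{abstract}
We estimate a distribution on a countable set in total variation from $n$ independent observations, and compete with an oracle that knows the probabilities but not their labels. We construct a single estimator whose expected error, for every distribution, is at most twice that of the oracle plus an explicit distribution-dependent term, which is always $O(n^{-1/3})$. Up to absolute constant factors and an additive $O(n^{-1/2})$, this bound equals the minimax risk over a small, explicitly described neighborhood of the given distribution. The factor two is a sharp threshold. If the oracle's error is multiplied by a fixed $A$, and estimates are not required to sum to one, then the best uniform remainder has order $n^{-1/3}$ for $A\ge2$ and order $(\log n\log\log n)^{-1/2}$ for $1<A<2$.
\end{abstract}

\section{Introduction}
Some distributions are much easier to learn than others, and one would like to know the attainable error for each of them. Let $\bp=(p_1,p_2,\ldots)$ be a distribution on $\N$, let $X_1,\ldots,X_n$ be drawn from it independently, and let $J_n$ be the $\ell_1$ distance between $\bp$ and the empirical frequencies. Extending work of Devroye \cite{Dev} on finite alphabets, Berend and Kontorovich \cite{BK} showed that $J_n$ concentrates about its mean, and that for $n\ge2$,
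\begin{equation}\label{eq:BK}
\frac{\alpha_n+\beta_n}{4}-\frac1{\sqrt n}\le \E J_n\le\alpha_n+\beta_n,
\qquad
\alpha_n=2\sum_{p_j<1/n}p_j,\quad \beta_n=\sum_{p_j\ge1/n}\sqrt{\frac{p_j}{n}}.
\end{equation}
Bounds of this kind that can be computed from the sample were later found in \cite{CKW}.

This settles the rate of one estimator, and other estimators can be far better. If $\bp$ is uniform on $k$ symbols, $2\le k\le n/\log n$, then $\E J_n$ has order $\sqrt{k/n}$, whereas the uniform distribution on the observed symbols is exactly right with high probability. To ask for the best rate at a given $\bp$, one has to exclude the estimator that ignores the data and outputs $\bp$. The accepted way to do so is to hide the labels.

By an \emph{estimator} we mean a possibly randomized map $T$ from samples to nonnegative summable sequences. As in \cite{VV}, its output need not sum to one. Its risk is $R_n(T,\bp)=\E\nrm{T(X_1,\ldots,X_n)-\bp}$. Call $\bq$ a \emph{relabeling} of $\bp$, and write $\bq\sim\bp$, if the two have the same multiset of positive entries. Then
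\[
\opt_n(\bp)=\inf_T\sup_{\bq\sim\bp}R_n(T,\bq)
\]
is the risk of an oracle that is told this multiset. No estimator that treats the labels symmetrically has smaller risk at $\bp$. The basic result on this benchmark is the following.

\begin{known}[Valiant and Valiant \cite{VV}]
There are estimators $T_n$ and numbers $\eps_n\to0$ such that $R_n(T_n,\bp)\le\opt_n(\bp)+\eps_n$ for all $\bp$.
\end{known}

The remainder obtained in \cite{VV} is an inverse power of $\log n$. It therefore swamps the main term whenever the rate (\ref{eq:BK}) is polynomial, as it is for all power laws. This leads one to consider inequalities of the form
\begin{equation}\label{eq:oracle}
R_n(T,\bp)\le A\cdot\opt_n(\bp)+\text{remainder},\qquad A>1.
\end{equation}

The closest results concern Kullback--Leibler loss, for which the analogous competition was studied by Orlitsky and Suresh \cite{OS}. Hao and Orlitsky \cite{HO} bounded the regret by the number of distinct counts in the sample divided by $n$, and Han, Niles-Weed, Shen and Wu \cite{HNSW} attained the optimal worst-case regret $n^{-2/3}$, both up to logarithmic factors. The Kullback--Leibler oracle is a posterior mean, and a mean has at most twice the absolute deviation of a median. So, by Pinsker's inequality, \cite{HNSW} yields the finite-alphabet version of (\ref{eq:oracle}) with $A=2$ and remainder $n^{-1/3}(\log n)^{O(1)}$.

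That argument does not tell us whether the factor $2$ is needed, and it does not give the attainable error at an individual $\bp$. For the uniform distribution on $n^{1/3}$ symbols, for instance, both regret bounds lead to a remainder no smaller than the order of $\E J_n$. In this paper we answer both questions. We prove (\ref{eq:oracle}) with $A=2$ and a remainder free of logarithms, and show that this remainder is locally necessary at every $\bp$, up to a constant factor and $O(n^{-1/2})$. We also find the order of the best uniform remainder for every fixed $A>1$.

\section{Main results}
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We sort the symbols into \emph{layers}
\[
\cL_m=\{j: m^2\le np_j<(m+1)^2\},\qquad P_m=\sum_{j\in\cL_m}p_j,\qquad m=0,1,\ldots.
\]
Within a layer, the probabilities agree up to a bounded number of standard errors. Our remainder is obtained by applying the square-root functional of \cite{BK} to the layers in place of the symbols:
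\[
\gamma_n(\bp)=\sum_{m\ge0}\sqrt{\frac{P_m}{n}}.
\]
If $s$ of the layers with $m\ge1$ are nonempty, then $n\ge1^2+\cdots+s^2\ge s^3/3$. Hence, by subadditivity of the square root and Cauchy--Schwarz,
\begin{equation}\label{eq:gamma}
n^{-1/2}\le\gamma_n\le\min\{\beta_n+n^{-1/2},\ 2n^{-1/3}\}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every $n\in\N$ there is an estimator $\tilde\bp$, whose output is a probability distribution, such that for all distributions $\bp$ on $\N$,
\[
R_n(\tilde\bp,\bp)\le2\opt_n(\bp)+C\gamma_n(\bp).
\]
\end{theorem}

By (\ref{eq:BK}) and (\ref{eq:gamma}), the right-hand side is always $O(\E J_n+n^{-1/2})$. For the uniform distribution on $k\le n/\log n$ symbols it is $O(n^{-1/2})$.

The estimator pools symbols with similar counts, and estimates the mass of each pool by the formula of Good \cite{Good} and Robbins \cite{Rob}. Draw a Poisson$(n)$ variable $M$ conditioned on $M\le n$, and let $N_j$ be the number of occurrences of $j$ among $X_1,\ldots,X_M$. For $m\ge1$ define the windows
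\[
U_m=\{r\in\N:|r-m^2|\le4m\},\qquad U'_m=\{r\in\N:|r-m^2|\le13m\},
\]
where $\N=\{1,2,\ldots\}$. Let $F_m$ and $F_m'$ be the numbers of symbols whose counts lie in these windows, and put
\[
s_m=\left\lceil\log\left(e+\frac{F_m'}{1+F_m}\right)\right\rceil .
\]
Let $\Psi_m$ be the tent function that equals $1$ at $m^2$, vanishes outside $((m-1)^2,(m+1)^2)$, and is linear in between. Fix a large absolute constant $K\ge26$, to be specified in Lemma \ref{lem:good}. For $s\in\N$, let $\cF_{m,s}$ be the family of the functions
\[
\phi(r)=\Psi_m(r)\,\bigl(1-|r/d-i|\bigr)_+,\qquad i\in\Z,\qquad d=\lceil m/(Ks)\rceil,
\]
that do not vanish identically on the integers. They sum to $\Psi_m$, and $\sum_m\Psi_m(r)=1$ for $r\ge1$. Set
\begin{equation}\label{eq:est}
\tilde\lambda_j=\sum_{m\ge1}\ \sum_{\phi\in\cF_{m,s_m}}\phi(N_j)\frac{G(\phi)}{S(\phi)},
\qquad
G(\phi)=\sum_lN_l\,\phi(N_l-1),\quad S(\phi)=\sum_l\phi(N_l),
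\end{equation}
omitting the terms with $S(\phi)=0$. Then $\sum_j\tilde\lambda_j\le M$. To obtain $\tilde\bp$, add $(n-\sum_j\tilde\lambda_j)_+$ to the first coordinate and divide by $n$. Observe that the pools are narrow where counts are scarce relative to their surroundings. This is where two populations of symbols may meet and have to be told apart.

The term $\gamma_n$ is the cost of not knowing the total masses of the layers. To make this precise, let $\cN_n(\bp)$ consist of all relabelings of the distributions $\bq$ of the form
\[
q_j=(1+\theta_m)p_j\quad(j\in\cL_m),\qquad |\theta_m|\le(nP_m)^{-1/2}.
\]
Thus the proportions inside each layer are kept, and the mass of the layer moves by at most $\sqrt{P_m/n}$. The \emph{local minimax risk} at $\bp$ is
\[
\loc_n(\bp)=\inf_T\sup_{\bq\in\cN_n(\bp)}R_n(T,\bq).
\]

\begin{theorem}\label{thm:local}
For all $n\in\N$ and all distributions $\bp$ on $\N$,
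\[
\max\left\{\opt_n(\bp),\ \frac1{10}\Bigl(\gamma_n(\bp)-\frac2{\sqrt n}\Bigr)\right\}\le\loc_n(\bp)\le2\opt_n(\bp)+C\gamma_n(\bp).
\]
Consequently, $R_n(\tilde\bp,\bp)\le C\bigl(\loc_n(\bp)+n^{-1/2}\bigr)$.
\end{theorem}

Next we turn to the factor $2$. The best uniform remainder in (\ref{eq:oracle}) is
\[
\Delta_n(A)=\inf_T\sup_{\bp}\bigl(R_n(T,\bp)-A\opt_n(\bp)\bigr).
\]

\begin{theorem}\label{thm:phase}
Fix $A>1$. As $n\to\infty$, with implied constants depending only on $A$,
\begin{itemize}
\item[(i)] $\Delta_n(A)\asymp n^{-1/3}$ if $A\ge2$;
\item[(ii)] $\Delta_n(A)\asymp(\log n\log\log n)^{-1/2}$ if $1<A<2$.
\end{itemize}
\end{theorem}

The bounds above become explicit once $\opt_n$ is evaluated. Write $\pi_\lambda(r)=e^{-\lambda}\lambda^r/r!$ and
\[
\Gamma_n(\bp)=\sum_jp_je^{-np_j}+\sum_{r\ge1}\ \min_{a\ge0}\ \sum_j\pi_{np_j}(r)\,|p_j-a|.
\]

\begin{prop}\label{prp:opt}
For all $n\in\N$ and all distributions $\bp$ on $\N$,
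\[
|\opt_n(\bp)-\Gamma_n(\bp)|\le C\gamma_n(\bp).
\]
\end{prop}

Hence $\loc_n+n^{-1/2}$ and $\Gamma_n+\gamma_n$ agree up to absolute constant factors. In this sense $\Gamma_n+\gamma_n$ does for the best estimator what $\alpha_n+\beta_n$ does for the empirical one.

\begin{rem}
Proposition \ref{prp:opt} compares the best symmetric rule with the best rule that treats each count separately. Such comparisons go back to Hannan and Robbins \cite{HR}; see also \cite{GR,HN}. Posterior medians were used for the present problem in \cite{VV}. The proof of Theorem \ref{thm:phase}(ii) uses polynomial approximation and moment matching in the manner of \cite{JVHW,WY}. The order $n^{-1/3}$ also occurs in the estimation of sorted distributions \cite{HJW}. An optimal factor $2$ is known in the different problem of agnostic density estimation \cite{BKM}.
\end{rem}

\section{Proofs}
Fix $n$ and $\bp$, and let $j$ range over the support of $\bp$. Put
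\[
\lambda_j=np_j,\qquad W_m=nP_m,\qquad V=n\gamma_n=\sum_m\sqrt{W_m}\ge\sqrt n.
\]
Except where a fixed sample size is specified, we work in the \emph{Poisson model}. There the sample size $M$ is an unconditioned Poisson$(n)$ variable, and the counts $N_j$ are independent Poisson$(\lambda_j)$ variables. Recall that $n$ is a median of $M$.

For $r\ge1$ let $g(r)=\sum_j\pi_{\lambda_j}(r)$, so that $0<g(r)\le n$. Let $\mu_r$ be the probability measure that puts mass $\pi_{\lambda_j}(r)/g(r)$ at $\lambda_j$ for each $j$, and let $\eta_t(r)=\mu_r((t,\infty))$. Define
\[
\ell_r(a)=\sum_j\pi_{\lambda_j}(r)|\lambda_j-a|,\qquad \ell_r^*=\min_{a\ge0}\ell_r(a),\qquad \ell_0^*=\sum_j\lambda_je^{-\lambda_j}.
\]
Then $n\Gamma_n=\sum_{r\ge0}\ell_r^*$. The identity $|x-y|=\int_0^\infty|\pred{x>t}-\pred{y>t}|\,dt$, valid for $x,y\ge0$, shows that
\begin{equation}\label{eq:layer}
\ell_r^*=g(r)\int_0^\infty\min\{\eta_t(r),1-\eta_t(r)\}\,dt,\qquad r\ge1,
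\end{equation}
and that the minimum is attained at the smallest median $\xi^*(r)$ of $\mu_r$. We set $\xi^*(0)=0$.

A \emph{rule} is a function $\xi:\{0,1,\ldots\}\to[0,\infty)$ with $\xi(0)=0$. Let $H_t(\xi)$ be the number of $j$ for which exactly one of $\xi(N_j)$ and $\lambda_j$ exceeds $t$. Then $\sum_j|\xi(N_j)-\lambda_j|=\int_0^\infty H_t(\xi)\,dt$, and
\begin{equation}\label{eq:ht}
\E H_t(\xi)\ge h_t:=\sum_{\lambda_j>t}e^{-\lambda_j}+\sum_{r\ge1}g(r)\min\{\eta_t(r),1-\eta_t(r)\},
\end{equation}
with equality for $\xi=\xi^*$. Note that $\int_0^\infty h_t\,dt=n\Gamma_n$.

\begin{lemma}\label{lem:depo}
Let $\hat\lambda$ be a map from count vectors to nonnegative summable sequences. Let $T$ be the estimator that draws $M$ conditioned on $M\le n$ and applies $\hat\lambda/n$ to the counts of $X_1,\ldots,X_M$. Then for all $\bp$ and $b\ge0$,
\[
nR_n(T,\bp)\le b+2\E\bigl(\nrm{\hat\lambda-\lambda}-b\bigr)_+ ,
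\]
where the expectation is taken in the Poisson model.
\end{lemma}
\begin{proof}
The left-hand side equals $\E[\,\nrm{\hat\lambda-\lambda}\mid M\le n]$, and $P(M\le n)\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:loc}
For $m\ge1$ let $u_m=\sum_j\lambda_je^{-|\sqrt{\lambda_j}-m|}$. Then $\sum_m\sqrt{u_m}\le CV$ and $\int_0^\infty\sqrt{h_t}\,dt\le CV$. Moreover, for all $j$, all $m\ge1$ and $i\in\{0,2,4\}$,
\begin{equation}\label{eq:mom}
|\lambda_j-m^2|^i\,P(N_j\in U_m')\le Cm^{i-2}\lambda_je^{-|\sqrt{\lambda_j}-m|}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\sqrt{u_m}\le C\sum_l\sqrt{W_l}\,e^{-|l-m|/2}$.

Let $N$ be Poisson$(\lambda)$. The Chernoff bound and the inequality $r\log(r/\lambda)-r+\lambda\ge(\sqrt r-\sqrt\lambda)^2$ give $P(|\sqrt N-\sqrt\lambda|\ge z)\le2e^{-z^2}$ for $z\ge0$. When $\lambda\le1$ we also have $P(N=r)\le\lambda/r!$ for $r\ge1$. Thus, for all real $z$,
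\[
P\bigl(N\ge1,\ |\sqrt N-\sqrt\lambda|\ge z\bigr)\le C\min\{1,\lambda\}e^{-2z},
\]
and the restriction $N\ge1$ may be dropped if $\lambda>1$. Put $y=|\sqrt\lambda-m|$. Then
\[
m^2\min\{1,\lambda\}\le\lambda(1+y)^2,\qquad |\lambda-m^2|\le my(2+y).
\]
Since $N\in U_m'$ implies $N\ge1$ and $|\sqrt N-\sqrt\lambda|\ge y-13$, we obtain (\ref{eq:mom}).

Now let $m^2\le t<(m+1)^2$ with $m\ge1$. If exactly one of $N$ and $\lambda$ exceeds $t$, then $|\sqrt N-\sqrt\lambda|\ge y-1$, and $N\ge1$ or $\lambda>1$. Applying (\ref{eq:ht}) to the rule $\xi(r)=r$, we get $h_t\le Cu_m/m^2$. For $t<1$, the rule $\xi=0$ gives $h_t\le n/t$. Hence $\int_0^\infty\sqrt{h_t}\,dt\le2\sqrt n+C\sum_m\sqrt{u_m}\le CV$.
\end{proof}

The next lemma says that the oracle can do no better than a monotone rule chosen in hindsight. For $t>0$ and integers $x\ge0$, put
\[
H_{t,x}=\#\{j:\lambda_j\le t,\ N_j>x\}+\#\{j:\lambda_j>t,\ N_j\le x\},
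\qquad I=\int_0^\infty\min_{x}H_{t,x}\,dt.
\]

\begin{lemma}\label{lem:mono}
For every $n'\in\N$ we have $n\opt_{n'}(\bp)\ge\E[I\mid M=n']$.
\end{lemma}
\begin{proof}
Here the sample size is $n'$. Enumerate the support as $1,2,\ldots$, and fix a finite $k$ not exceeding its size. Form a random relabeling $\bq$ by placing $p_1,\ldots,p_k$ and $n'+k$ zeros in uniformly random order on the labels $1,\ldots,n'+2k$. The other probabilities go to fixed larger labels. Given a sample from $\bq$, in which label $v$ occurs $c_v$ times, the posterior weight of $\bq$ is proportional to $\prod_vq_v^{c_v}$.

Let $v,w\le n'+2k$ and $c_v\le c_w$. If $q_v>t\ge q_w$, then exchanging $q_v$ and $q_w$ does not decrease the weight. So the posterior probability of $q_v>t$ is at most that of $q_w>t$. The smallest posterior median of $q_v$ is therefore a nondecreasing function of $c_v$, where the function depends on the sample. At least $2k$ of these labels are unobserved, and at most $k$ of them have positive probability. By symmetry, the function vanishes at $0$.

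Posterior medians minimize the posterior $\ell_1$ loss. For a nondecreasing rule $\xi$, the set of $r\le n'$ with $\xi(r)>t$ has the form $\{r>x\}$ with $0\le x\le n'$. Hence $n$ times the Bayes risk is at least the expectation of the version of $I$ in which only the symbols $j\le k$ are counted. The Bayes risk is at most $\opt_{n'}(\bp)$. Let $k$ increase and use monotone convergence.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\mathcal J$ be a set of symbols and $(D_x)$ a monotone sequence of sets. Suppose that the variables $Y_x=\#\{j\in\mathcal J:N_j\in D_x\}$ have finite means. Then for all $h\ge0$,
\[
\E\sup_x\bigl(\min\{\E Y_x,h\}-Y_x\bigr)_+\le5\sqrt h.
\]
\end{lemma}
\begin{proof}
We may assume $h>0$. Consider first the $x$ with $\E Y_x\le h$. By symmetrization, with independent random signs $\eps_j$,
\[
\E\sup_x|Y_x-\E Y_x|\le2\E\sup_x\Bigl|\sum_{j\in\mathcal J}\eps_j\pred{N_j\in D_x}\Bigr|.
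\]
Given the counts, the sums on the right are positions of a simple random walk with $\sup_xY_x$ steps, and $\E\sup_xY_x\le h$. Doob's inequality bounds the right-hand side by $4\sqrt h$.

If there are other $x$, let $Y$ be the infimum of $Y_x$ over them. It is a sum of independent indicators, with mean $b\ge h$. Since $(h-Y)_+\le(h/b)(b-Y)_+$, we have $\E(h-Y)_+\le h/\sqrt b\le\sqrt h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:opt}]
The variable $H_t(\xi^*)$ is a sum of independent indicators with mean $h_t$. By Lemma \ref{lem:loc},
\[
\E\Bigl(\sum_j|\xi^*(N_j)-\lambda_j|-n\Gamma_n\Bigr)_+\le\int_0^\infty\sqrt{h_t}\,dt\le CV.
\]
The rule $\xi^*$ is the same for all relabelings of $\bp$, so Lemma \ref{lem:depo} gives $\opt_n\le\Gamma_n+C\gamma_n$.

For the converse, write $H_{t,x}=Y_x+Y_x'$ as in its definition. By (\ref{eq:ht}), applied to the rule $(t+1)\pred{r>x}$, we have $\E Y_x+\E Y'_x\ge h_t$. Hence $h_t\le\min\{\E Y_x,h_t\}+\min\{\E Y_x',h_t\}$. Two applications of Lemma \ref{lem:max} yield $\E(h_t-\min_xH_{t,x})_+\le10\sqrt{h_t}$, and so $\E(n\Gamma_n-I)_+\le CV$. Since $\opt_{n'}$ is nonincreasing in $n'$ and $P(M\ge n)\ge1/2$, Lemma \ref{lem:mono} gives
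\[
n\opt_n\ge\E[I\mid M\ge n]\ge n\Gamma_n-2\E(n\Gamma_n-I)_+\ge n\Gamma_n-CV.\qedhere
\]
\end{proof}

We now analyze (\ref{eq:est}). The family $\cF_{m,s}$ has at most $4Ks+3$ members, and each member $\phi$ has the following properties:
\begin{itemize}
\item $0\le\phi\le1$ and $|\phi(r+1)-\phi(r)|\le2Ks/m$;
\item if $\phi(r)\ne0$, then $r,r+1,r+2\in U_m$;
\item the integers at which $\phi\ne0$ differ by at most $2d-2<2m/(Ks)$.
\end{itemize}
For such a $\phi$, define the deterministic quantities
\[
\bar\lambda_\phi=\frac{\sum_j\lambda_j\E\phi(N_j)}{\sum_j\E\phi(N_j)},
\qquad
a(\phi)=\sum_j|\lambda_j-\bar\lambda_\phi|\,\E\phi(N_j).
\]
Call $\phi$ \emph{narrow} if $|\eta_t(r)-\eta_t(r')|\le1/4$ for all $t$ and all integers $r,r'$ with $\phi(r)\phi(r')\neq0$. The factor $2$ comes from the next lemma, which shows that it pays both for replacing medians by means and for pooling.

\begin{lemma}\label{lem:pool}
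If $\phi$ is narrow, then $a(\phi)\le2\sum_r\phi(r)\ell_r^*$.
\end{lemma}
\begin{proof}
Let $w_r=\phi(r)g(r)/\E S(\phi)$; these weights sum to one. Let $Y,Y'$ be independent with law $\sum_rw_r\mu_r$, and put $\bar\eta_t=\sum_rw_r\eta_t(r)$. Then
\[
\frac{a(\phi)}{\E S(\phi)}=\E|Y-\E Y|\le\E|Y-Y'|=2\int_0^\infty\bar\eta_t(1-\bar\eta_t)\,dt.
\]
By (\ref{eq:layer}), it suffices to show that $\bar\eta_t(1-\bar\eta_t)\le\sum_rw_r\min\{\eta_t(r),1-\eta_t(r)\}$. If the numbers $\eta_t(r)$ with $w_r>0$ all lie on one side of $1/2$, the right-hand side equals $\min\{\bar\eta_t,1-\bar\eta_t\}$. Otherwise they all lie in $[1/4,3/4]$, and the right-hand side is at least $1/4$. The inequality holds in both cases.
\end{proof}

Write $f_m=\E F_m$ and $f_m'=\E F_m'$. By (\ref{eq:mom}),
\begin{equation}\label{eq:f}
0<f_m\le f_m'\le Cu_m/m^2.
\end{equation}

\begin{lemma}\label{lem:good}
If the absolute constant $K$ is large enough, then for every $m$, all members of $\cF_{m,s_m}$ are narrow with probability at least $1-5/f_m$.
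\end{lemma}
\begin{proof}
In this proof, $C$ and $c$ do not depend on $K$. If $m\le K$, then $d=1$ and every $\phi$ is supported on a single integer. So assume $m>K\ge26$ and $f_m\ge1$. The function
\[
\chi(x)=\log\sum_j\lambda_j^xe^{-\lambda_j}-(x-m^2)\log m^2-\log\bigl((m^2)!\bigr),\qquad x>1,
\]
is smooth and convex. For $r\in U_m'$, the difference $\chi(r)-\log g(r)$ is a sum of at most $13m$ terms $\pm\log(i/m^2)$ with $i\in U'_m$. Each term is at most $26/m$ in absolute value, so $|\chi(r)-\log g(r)|\le C$.

Put $x_\pm=m^2\pm4m$ and $y_\pm=m^2\pm12m$, and let
\[
\chi^*=\max\{\chi(x_-),\chi(x_+)\},\qquad\Theta=\max\{\chi(y_-),\chi(y_+)\}-\chi^*.
\]
By convexity, $f_m\le Cme^{\chi^*}$. Also, for $y=y_\pm$, we have $\chi\ge\chi(y)$ on at least one of $[y-m,y]$ and $[y,y+m]$. Hence $f_m'\ge cme^{\chi^*+\Theta}$, and therefore
\begin{equation}\label{eq:Theta}
\Theta\le\log(f_m'/f_m)+C.
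\end{equation}
Suppose $\chi^*=\chi(x_-)$. Convexity gives in turn $\chi'(x_-)\ge-\Theta/(8m)$, then $\chi(x_+)\ge\chi^*-\Theta$, and then $\chi'(x_+)\le2\Theta/(8m)$. The case $\chi^*=\chi(x_+)$ is symmetric. In both cases, $\chi'(x_+)-\chi'(x_-)\le3\Theta/(8m)$.

By Chebyshev's inequality, with probability at least $1-5/f_m$ we have $F_m\le2f_m$ and $F_m'\ge f_m'/2$. On this event $F_m'/(1+F_m)\ge f'_m/(6f_m)$, so (\ref{eq:Theta}) gives $\Theta\le Cs_m$. Let $r<r'$ lie in the support of some $\phi\in\cF_{m,s_m}$. The measures $\mu_r$ form an exponential family in $r$. By Pinsker's inequality, applied in both directions,
\begin{align*}
4|\eta_t(r)-\eta_t(r')|^2&\le \mathrm{KL}(\mu_r\Vert\mu_{r'})+\mathrm{KL}(\mu_{r'}\Vert\mu_r)\\
&=(r'-r)\bigl(\chi'(r')-\chi'(r)\bigr)\le\frac{2m}{Ks_m}\cdot\frac{3\Theta}{8m}\le\frac CK.
\end{align*}
It remains to take $K\ge4C$.
\end{proof}

From now on $K$ is fixed. For $\phi\in\cF_{m,s}$, let $Z(\phi)=|Z_1(\phi)|+|Z_2(\phi)|+|Z_3(\phi)|$, where
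\begin{gather*}
Z_1(\phi)=\sum_j\bigl(N_j\phi(N_j-1)-\lambda_j\phi(N_j)\bigr),\qquad
Z_2(\phi)=\sum_j(\lambda_j-\bar\lambda_\phi)\phi(N_j),\\
Z_3(\phi)=\sum_j|\lambda_j-\bar\lambda_\phi|\phi(N_j)-a(\phi).
\end{gather*}

\begin{lemma}\label{lem:fluct}
For every $m\ge1$, we have $\E\sum_{\phi\in\cF_{m,s_m}}Z(\phi)\le C\sqrt{u_m}$.
\end{lemma}
\begin{proof}
Put $v_m=m\sqrt{f_mu_m}$, and fix $s$ and $\phi\in\cF_{m,s}$. For a Poisson$(\lambda)$ variable $N$, the identity $\E N\psi(N-1)=\lambda\E\psi(N)$ shows that $N\phi(N-1)-\lambda\phi(N)$ has mean zero and variance
\begin{multline*}
\lambda\E\phi(N)^2+\lambda^2\E\bigl(\phi(N+1)-\phi(N)\bigr)^2\\
=\E\Bigl[N\phi(N-1)^2+N(N-1)\bigl(\phi(N-1)-\phi(N-2)\bigr)^2\Bigr].
\end{multline*}
The expression in brackets is at most $Cs^2m^2\pred{N\in U_m}$. By independence and (\ref{eq:f}), we get $\E Z_1^2\le Cs^2m^2f_m\le Cs^2v_m$.

The sums $Z_2$ and $Z_3$ have mean zero as well. Since $\bar\lambda_\phi$ is a weighted mean, each has variance at most
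\[
\sum_j(\lambda_j-\bar\lambda_\phi)^2\E\phi(N_j)\le\sum_j(\lambda_j-m^2)^2P(N_j\in U_m)\le Cv_m,
\]
where the last step uses Cauchy--Schwarz and (\ref{eq:mom}) with $i=4$. So $Z(\phi)$ has $L_2$ norm at most $Cs\sqrt{v_m}$. By Minkowski's inequality,
\[
Z^*=\sum_{s\ge1}s^{-4}\sum_{\phi\in\cF_{m,s}}Z(\phi)
\]
has $L_2$ norm at most $C\sqrt{v_m}$.

Next, $\E(1+F_m)^{-1}=\int_0^1\E z^{F_m}dz\le\int_0^1e^{-f_m(1-z)}dz\le1/f_m$. By Cauchy--Schwarz and (\ref{eq:f}),
\[
\E s_m^8\le C\Bigl(1+\E\sqrt{F_m'/(1+F_m)}\Bigr)\le C\sqrt{f_m'/f_m}\le Cu_m/v_m.
\]
The sum in the lemma is at most $s_m^4Z^*$, and one more application of Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\hat\lambda$ be $\tilde\lambda$ with $(n-\sum_j\tilde\lambda_j)_+$ added to its first coordinate. Below, $\sum_\phi$ runs over all $m$ and all $\phi\in\cF_{m,s_m}$. The variable $Y_0=\sum_j\lambda_j\pred{N_j=0}$ has mean $\ell_0^*$ and variance at most $\sum_j\lambda_j^2e^{-\lambda_j}\le n$.

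Since $G(\phi)-\bar\lambda_\phi S(\phi)=Z_1(\phi)+Z_2(\phi)$, whenever $S(\phi)>0$ we have
\[
\sum_j\phi(N_j)\Bigl|\frac{G(\phi)}{S(\phi)}-\lambda_j\Bigr|
\le\sum_j\phi(N_j)|\lambda_j-\bar\lambda_\phi|+|G(\phi)-\bar\lambda_\phi S(\phi)|\le a(\phi)+Z(\phi).
\]
The $\phi$ sum to one at every positive count. Hence $\nrm{\tilde\lambda-\lambda}\le Y_0+\sum_\phi(a(\phi)+Z(\phi))$, and also $n-\sum_j\tilde\lambda_j=Y_0-\sum_{\phi:S(\phi)>0}Z_1(\phi)$. Therefore
\begin{equation}\label{eq:path}
\nrm{\hat\lambda-\lambda}\le2Y_0+\sum_\phi a(\phi)+2\sum_\phi Z(\phi).
\end{equation}

If all members of $\cF_{m,s_m}$ are narrow, then by Lemma \ref{lem:pool} they contribute at most $2\sum_r\Psi_m(r)\ell_r^*$ to $\sum_\phi a(\phi)$. These bounds add up over $m$ to $2\sum_{r\ge1}\ell_r^*$. In any case, the inequality $\E|Y-\E Y|\le2\E|Y-m^2|$ shows that the contribution of $\cF_{m,s_m}$ is at most
\[
2\sum_j|\lambda_j-m^2|\,P(N_j\in U_m)\le C\sqrt{f_mu_m},
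\]
by Cauchy--Schwarz and (\ref{eq:mom}) with $i=2$. By Lemma \ref{lem:good}, this cruder bound is needed with probability at most $\min\{1,5/f_m\}$, so it costs at most $C\sqrt{u_m}$ in expectation. Combining this with (\ref{eq:path}) and Lemmas \ref{lem:fluct} and \ref{lem:loc}, we get
\[
\E\bigl(\nrm{\hat\lambda-\lambda}-2n\Gamma_n\bigr)_+\le2\sqrt n+C\sum_m\sqrt{u_m}\le CV.
\]
Lemma \ref{lem:depo} gives $R_n(\tilde\bp,\bp)\le2\Gamma_n+C\gamma_n$, and Proposition \ref{prp:opt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Clearly $\loc_n\ge\opt_n$. For the second lower bound we use Assouad's method. List the masses of the nonempty layers with $m\ge1$ as $P_{(1)}\ge\cdots\ge P_{(s)}\ge1/n$. For $i\le s/2$ put $\delta_i=\frac14\sqrt{P_{(2i)}/n}$, so that $\delta_i\le P_{(2i)}/4$. Given signs $\omega_i$, rescale the layers in the $i$th pair to have masses $P_{(2i-1)}+\omega_i\delta_i$ and $P_{(2i)}-\omega_i\delta_i$. The resulting distributions lie in $\cN_n(\bp)$.

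Reversing $\omega_i$ changes the distribution only on the $i$th pair, and by $4\delta_i$ in $\ell_1$. The $\chi^2$ divergence between the two distributions is at most $2(2\delta_i)^2/(\frac34P_{(2i)})=2/(3n)$. So the laws of the two samples of size $n$ have Kullback--Leibler divergence at most $2/3$, and by Pinsker's inequality they share mass at least $1-1/\sqrt3>2/5$. For uniformly random signs, every estimator thus has expected loss at least $\frac45\delta_i$ on the $i$th pair. Finally,
\[
\frac45\sum_i\delta_i\ge\frac1{10}\sum_{l=2}^s\sqrt{\frac{P_{(l)}}n}\ge\frac1{10}\Bigl(\gamma_n-\frac2{\sqrt n}\Bigr).
\]

For the upper bound, we apply the rule $\xi^*$ of $\bp$ to counts $N_j'$ that are Poisson with means $nq_j=(1+\theta_m)\lambda_j$. For $j\in\cL_m$, the $\chi^2$ divergence of the law of $N_j'$ from that of $N_j$ is $e^{\lambda_j\theta_m^2}-1\le2\lambda_j/W_m$. Also $\sum_j|nq_j-\lambda_j|\le V$. Using Cauchy--Schwarz for each $j$ and then over each layer, we obtain
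\[
\sum_j\E|\xi^*(N_j')-nq_j|\le V+n\Gamma_n+\sum_m\Bigl(2\sum_{j\in\cL_m}\E(\xi^*(N_j)-\lambda_j)^2\Bigr)^{1/2}.
\]
The inner sum is at most $2W_m+2\sum_{l\ge1}Q_{ml}$, where
\[
Q_{ml}=\sum_{r\in U_l}\sum_{j\in\cL_m}\pi_{\lambda_j}(r)(\xi^*(r)-r)^2.
\]
At least half of the mass of $\mu_r$ is as far from $r$ as the median $\xi^*(r)$. Hence, by (\ref{eq:mom}),
\[
\sum_{r\in U_l}g(r)(\xi^*(r)-r)^4\le2\sum_{r\in U_l}\sum_j\pi_{\lambda_j}(r)(\lambda_j-r)^4\le Cl^2u_l.
\]
Again by (\ref{eq:mom}), $\sum_{j\in\cL_m}P(N_j\in U_l)\le Cl^{-2}W_me^{-|m-l|}$. Cauchy--Schwarz gives $Q_{ml}^2\le CW_mu_le^{-|m-l|}$, whence
\[
\sum_{m,l}\sqrt{Q_{ml}}\le C\sum_{m,l}\bigl(\sqrt{W_m}+\sqrt{u_l}\bigr)e^{-|m-l|/4}\le CV.
\]
So the risk of $\xi^*$ in the Poisson model is at most $n\Gamma_n+CV$ throughout $\cN_n(\bp)$. Lemma \ref{lem:depo} with $b=0$ and Proposition \ref{prp:opt} give $\loc_n\le2\opt_n+C\gamma_n$.

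The last assertion follows from the lower bounds and Theorem \ref{thm:upper}.
\end{proof}

Two more lemmas are needed for Theorem \ref{thm:phase}(ii). In the rest of the paper, $n$ is large and $L=\log n$.

\begin{lemma}\label{lem:poly}
There is an estimator $T$ such that for all $\bp$,
\[
R_n(T,\bp)\le\bigl(1+CL^{-1/4}\bigr)\Gamma_n(\bp)+\frac{C}{\sqrt{L\log L}}.
\]
\end{lemma}
\begin{proof}
Let $D=\lfloor L/20\rfloor$. Fix $1\le r\le L^2$, put $B=20(r+L)$, and let $a$ range over the grid $L^{-1}\Z\cap[0,B]$. Timan's theorem \cite[Chapter 8]{DL} says that a $1$-Lipschitz function on $[-1,1]$ can be approximated by a polynomial of degree at most $D$ with error at most $C(\sqrt{1-x^2}/D+1/D^2)$ at each $x$. After rescaling, it provides a polynomial $Q(x)=\sum_{i\le D}c_i(x/B)^i$, depending on $r$ and $a$, with
\[
\bigl|Q(x)-|x-a|\bigr|\le C\Bigl(\frac{\sqrt{xB}}{D}+\frac{B}{D^2}\Bigr)\le C\Bigl(\sqrt{\frac xL}+\frac{\sqrt{xr}+r}{L}\Bigr),\qquad0\le x\le B.
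\]
We have $|Q|\le CB$ on $[0,B]$, so the coefficients of $Q$ in the Chebyshev basis of this interval are at most $CB$. The coefficients of the $i$th Chebyshev polynomial of $[0,1]$ have absolute sum at most $6^i$. Hence $\sum_i|c_i|\le CB6^D$.

For $x>B$ we have $\pi_x(r)\le4^re^{-3x/4}\le e^{-x/2}$, and so
\begin{equation}\label{eq:far}
\pi_x(r)\bigl(|Q(x)|+x\bigr)\le CB(6x/B)^De^{-x/2}\le Cxe^{-x/4}\le Cxn^{-5}.
\end{equation}
Consider the statistic
\[
\hat\ell_r(a)=\sum_{i\le D}\frac{c_i\,(r+i)!}{B^i\,r!}\ \#\{j:N_j=r+i\}.
\]
Its mean is $\sum_j\pi_{\lambda_j}(r)Q(\lambda_j)$. Thus $|\E\hat\ell_r(a)-\ell_r(a)|\le Cb_r$, where
\[
b_r=\sum_j\pi_{\lambda_j}(r)\Bigl(\sqrt{\frac{\lambda_j}L}+\frac{\sqrt{\lambda_jr}+r}{L}\Bigr)+n^{-4}.
\]
Since $r+D\le B$ and $g\le n$, its standard deviation is at most $CB6^D\sqrt n\le CBn^{0.59}$. The realized loss $\sum_{j:N_j=r}|\lambda_j-a|$ has mean $\ell_r(a)$ and variance at most $B^2g(r)+(r+1)(r+2)g(r+2)\le2B^2n$. Moreover, projecting $\xi^*(r)$ onto $[0,B]$ and rounding it down shows, by (\ref{eq:far}), that the minimum of $\ell_r$ over the grid is at most $\ell_r^*+Cb_r$.

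Assign to the symbols with count $r$ a grid point that minimizes $\hat\ell_r$. Their loss is at most $\ell_r^*+Cb_r$, plus twice the sum over the grid of the absolute deviations of $\hat\ell_r(a)$ and of the realized loss from their means. There are $O(L^5)$ pairs $(r,a)$, so the deviations have total expectation at most $n^{0.6}$.

To the symbols with $N_j=0$ or $N_j>L^2$, assign the value $N_j$. The former contribute $Y_0$, and $\E|Y_0-\ell_0^*|\le\sqrt n$. For the latter, Cauchy--Schwarz and Markov's inequality give $\E|N_j-\lambda_j|\pred{N_j>L^2}\le\lambda_j/L$. Since $\E\sqrt{\lambda_jN_j}\le\lambda_j$, the resulting $\hat\lambda$ satisfies
\[
\E\bigl(\nrm{\hat\lambda-\lambda}-n\Gamma_n\bigr)_+\le\frac{C}{\sqrt L}\sum_j\min\{\lambda_j,\sqrt{\lambda_j}\}+\frac{Cn}{L}.
\]
If $\lambda_j\le\frac14\log L$, then $\lambda_j\le L^{1/4}\lambda_je^{-\lambda_j}$. Otherwise $\sqrt{\lambda_j}\le2\lambda_j/\sqrt{\log L}$. So the last sum is at most $L^{1/4}n\Gamma_n+2n/\sqrt{\log L}$, and Lemma \ref{lem:depo} proves the claim.
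\end{proof}

For the lower bound, fix $0<\eps\le1/4$ and put
\[
x_0=8\log L,\qquad D=\lceil20L\rceil,\qquad\rho=\frac{\sqrt{x_0L}}{4D},\qquad\delta=\eps^2\rho.
\]
Note that $\rho\to0$. Writing $[x]$ for the unit mass at $x$, define the measures
\[
\sigma_\pm=[x_0\mp\delta]+\eps\,[x_0\pm\delta/\eps].
\]
They have the same mass and barycenter, but different medians. A small correction makes their first $D$ moments agree.

\begin{lemma}\label{lem:prior}
There are nonnegative measures $\tau_\pm$ on $[0,L]$ and a number $z\in[1,2]$ such that $\Pi_\pm=(\sigma_\pm+\tau_\pm)/z$ are probability measures with the same moments up to order $D$, and
\[
\int\bigl(|x-x_0|+\rho\bigr)\,d\tau_\pm(x)\le12\eps\delta.
\]
\end{lemma}
\begin{proof}
Put $w(x)=|x-x_0|+\rho$. Let $Q$ be a polynomial of degree at most $D$ with $|Q|\le w$ on $[0,L]$. Put $R(x)=(Q(x)-Q(x_0))/(x-x_0)$, and let $\|R\|$ be its supremum norm on $[0,L]$.

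For $|x-x_0|\ge\rho$ we have $|R(x)|\le3$. For $|x-x_0|\le\rho$, Bernstein's inequality \cite[Chapter 4]{DL} gives
\[
|R'(x)|\le\frac{D\|R\|}{\sqrt{x(L-x)}}\le\frac{\|R\|}{2\rho}.
\]
Hence $\|R\|\le3+\|R\|/2$. So $\|R\|\le6$, and $|R'(x)|\le3/\rho$ for $|x-x_0|\le\rho$. It follows that
\[
\Bigl|\int Q\,d\sigma_\pm-(1+\eps)Q(x_0)\Bigr|=\delta\,\bigl|R(x_0\pm\delta/\eps)-R(x_0\mp\delta)\bigr|\le6\eps\delta.
\]
Thus, on polynomials of degree at most $D$ with the norm $\sup|Q|/w$, the functional $Q\mapsto\int Q\,d(\sigma_--\sigma_+)$ has norm at most $12\eps\delta$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\tau$ on $[0,L]$ with $\int w\,d|\tau|\le12\eps\delta$. Let $\tau_+$ and $\tau_-$ be the positive and negative parts of $\tau$. Then $\sigma_++\tau_+$ and $\sigma_-+\tau_-$ have the same moments up to order $D$, and their common mass $z$ lies between $1$ and $1+\eps+12\eps^3\le2$.
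\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
The upper bound in (i) follows from Theorem \ref{thm:upper} and (\ref{eq:gamma}). The upper bound in (ii) follows from Lemma \ref{lem:poly}, Proposition \ref{prp:opt} and (\ref{eq:gamma}).

\emph{The lower bound in (i).} Let $k$ be the largest integer for which $\kappa=(n/\sum_{i\le k}i^2)^{1/2}$ is at least $320A$, and set $np_i=\kappa^2i^2$ for $i\le k$. Each symbol is alone in its layer, and $\gamma_n(\bp)=\kappa\sum_{i\le k}i/n\asymp n^{-1/3}$.

Up to relabeling, any $\bq\in\cN_n(\bp)$ satisfies $|nq_i-\kappa^2i^2|\le\kappa i$. So $nq_i\le2\kappa^2i^2$, and $nq_i$ is at distance at least $\kappa^2i/2$ from $0$ and from all other $nq_l$. The oracle may round each count to the nearest of $0,nq_1,\ldots,nq_k$. If $Y$ is the binomial count of symbol $i$, the expected error in estimating $nq_i$ is then at most
\[
2\E|Y-nq_i|\pred{|Y-nq_i|\ge\kappa^2i/4}\le\frac{8nq_i}{\kappa^2i}\le16i.
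\]
Therefore $A\opt_n(\bq)\le16A\gamma_n(\bp)/\kappa\le\gamma_n(\bp)/20$. By Theorem \ref{thm:local}, we conclude that $\Delta_n(A)\ge\gamma_n(\bp)/20-1/(5\sqrt n)$.

\emph{The lower bound in (ii).} Choose $\eps$ with $A(1+37\eps)<2$, and take $\Pi_\pm$ from Lemma \ref{lem:prior}. Their common mean is $\bar x=x_0+o(1)$. Let $k=\lfloor2n/\bar x\rfloor$. Pick a sign uniformly at random, and draw $\lambda_1,\ldots,\lambda_k$ independently from the corresponding $\Pi_\pm$. Put $\Sigma=\sum_{j\le k}\lambda_j$ and $\bp=\lambda/\Sigma$, with $\bp$ the point mass at $1$ if $\Sigma=0$. Given $\lambda$, let the $N_j$ be independent Poisson$(\lambda_j)$ variables. Expectations now include all of this randomness. Since $\Sigma$ has variance at most $2nL$,
\[
\E\nrm{\lambda-2n\bp}=\E|\Sigma-2n|=O(\sqrt{nL}),\qquad
P(\Sigma>4n)+P\Bigl(\sum_jN_j<n\Bigr)=O(L/n).
\]
These errors will be negligible, because $k\delta/n\asymp(L\log L)^{-1/2}$.

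Let $T$ be any estimator. When $\sum_jN_j\ge n$, list each $j$ exactly $N_j$ times, in uniformly random order. The first $n$ entries form an independent sample from $\bp$. Apply $T$ to it and set $\hat\lambda_j=\min\{2nT_j,L\}$ for $j\le k$. When $\sum_jN_j<n$, set $\hat\lambda=0$. Then
\[
\E\nrm{\hat\lambda-\lambda}\le2n\,\E R_n(T,\bp)+O(\sqrt{nL}).
\]
Expanding $e^{-x}$ in a power series and using the matching moments, we find
\[
\sum_{r\ge0}\Bigl|\int\pi_x(r)\,d(\Pi_+-\Pi_-)(x)\Bigr|\le\sum_{i>D}\frac{(2L)^i}{i!}\le\sum_{i>D}\Bigl(\frac e{10}\Bigr)^i\le n^{-20}.
\]
So in bounding $\E|\hat\lambda_j-\lambda_j|$ from below we may assume, at a cost of at most $kLn^{-20}$, that the other counts are independent of the sign, and hence of $(\lambda_j,N_j)$. The four atoms $x$ of $\sigma_++\sigma_-$ satisfy $\pi_x(r)\ge e^{-2\rho}\pi_{x_0-\rho}(r)$ for all $r$. Also $\int|a-x|\,d(\sigma_++\sigma_-)(x)\ge4\delta$ for every $a$. Hence $\E|\hat\lambda_j-\lambda_j|\ge2\delta e^{-2\rho}/z-kLn^{-20}$, and summing over $j$ gives
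\begin{equation}\label{eq:any}
\E R_n(T,\bp)\ge\frac{k\delta}{2nz}\,(2-o(1)).
\end{equation}

Now let $a=x_0\mp\delta$, according to the sign. The risk $\opt_n(\bp)$ is at most that of the estimator that assigns $a/(2n)$ to every observed symbol and $0$ to the rest. The loss of this estimator is at most
\[
\frac1{2n}\Bigl(\sum_{j\le k}|\lambda_j-a|+a\cdot\#\{j\le k:j\text{ is unobserved}\}+|\Sigma-2n|\Bigr).
\]
By Lemma \ref{lem:prior}, we have $\E|\lambda_j-a|\le(1+13\eps)\delta/z$ and $P(\lambda_j\le x_0/2)\le24\eps\delta/(zx_0)$. If $\lambda_j>x_0/2$ and $\Sigma\le4n$, then a sample of size $n$ misses $j$ with probability at most $e^{-x_0/8}=1/L=o(\delta/x_0)$. So the expected loss is at most
\[
\frac{k\delta}{2nz}\,(1+37\eps+o(1)).
\]
Comparing this with (\ref{eq:any}), we obtain
\[
\Delta_n(A)\ge\frac{k\delta}{2nz}\bigl(2-A(1+37\eps)-o(1)\bigr)\asymp\frac1{\sqrt{L\log L}}.\qedhere
\]
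\end{proof}

\end{document}
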